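\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\m}{\mathrm{med}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Crude Total Variation Steps Approximate the Balanced Cut\\ within $O(\log n)$ at the Optimal Rate for Local Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total variation algorithms for the balanced cut solve their inner problems inexactly, and their theory does not say how good a cut a given amount of work buys. We give a randomized total variation algorithm for which this can be answered on every connected weighted graph. Let the graph have $n$ vertices, largest weighted degree $\Delta$ and optimal balanced cut value $\CC^*$. After $R$ local, linear-time sweeps, the algorithm holds a cut of expected value $O(\CC^*\log n+\Delta\log n/R)$. Spectral clustering has the same second term, but its first term is $\sqrt{\Delta\CC^*}$. For $\log n\le R\le n^{1/8}$ we show that no local algorithm improves the second term in the worst case, even with $n^{1/3}$ bits of global advice. The algorithm solves each inner problem to constant accuracy by a primal-dual method, and it uses the dual variable to exchange labels between vertices. The labels also recover, up to a small fraction of vertices and with probability close to one, each cluster whose inner expansion exceeds its outer expansion by a logarithmic factor. The absolute constants in our bounds are large.
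\end{abstract}

\section{Introduction}

Total variation methods, which come from image processing \cite{ROF}, are a standard way to split a similarity graph in two \cite{SB10,HB10,BLUV12,BLUV13}. Consider a connected graph with vertex set $V$, with $n\ge2$ vertices and $m$ edges, and with edge weights $w_{ij}>0$. Put $\Delta=\max_i\sum_jw_{ij}$. The total variation of $f:V\to\R$ is
\[
\|f\|_{TV}=\sum_{\{i,j\}}w_{ij}|f_i-f_j|,
\]
where each edge is counted once, and $\Cut(S)=\|\ones_S\|_{TV}$. The Balanced Cut problem asks for
\begin{equation}\label{cc}
\CC^*=\min_{\emptyset\ne S\subsetneq V}\CC(S),\qquad \CC(S)=\frac{\Cut(S)}{\min(|S|,|S^c|)}.
\end{equation}
The number $\CC^*$ is also the minimum of the non-convex energy $E(f)=\|f\|_{TV}/\|f-\m(f)\ones\|_1$. The algorithm of \cite{BLUV12} lowers $E$ through a sequence of ROF problems
\begin{equation}\label{rof}
\min_u\ \|u\|_{TV}+\frac\lambda2\|u-b\|_2^2,
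\end{equation}
in which $\lambda$ is the current energy.

Bresson, Laurent, Uminsky and von Brecht \cite{BLUV13} observe that \eqref{rof} is only ever solved approximately. They raise the question of how the inner accuracy should be chosen to balance running time against the quality of the result, and they give an adaptive stopping condition under which the energy still decreases. The guarantees in this line of work concern descent, critical points and local optimality \cite{BLUV12,BLUV13,JSH,SY}. They do not compare the computed cut with $\CC^*$, so they leave that balance undetermined.

We measure work in \emph{sweeps}. In one sweep every vertex updates its data from the data of its neighbors, using $O(m)$ operations in total. Real arithmetic and random draws have unit cost, and we place no separate limit on the traffic through a single edge. Multiplying by the graph Laplacian takes one sweep, and so does one primal-dual iteration for \eqref{rof}. We also allow shared random bits, occasional global sums, and the choice of a level set.

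The natural benchmark is spectral clustering. By the error bound for the Lanczos method \cite{KW} and Cheeger's inequality, $R$ sweeps produce a cut of expected value $O(\sqrt{\Delta\CC^*}+\Delta\log n/R)$. In this work we remove the square root at the same cost. After $R$ sweeps our algorithm holds a cut $T$ with
\begin{equation}\label{main}
\Ex\,\CC(T)\le C\Big(\CC^*\log n+\frac{\Delta\log n}{R}\Big).
\end{equation}
Thus $\Delta/\CC^*$ sweeps, or $O(m\Delta/\CC^*)$ operations, give an $O(\log n)$-approximation in expectation. No logarithms are hidden in these counts. For $\log n\le R\le n^{1/8}$ the second term in \eqref{main} is optimal among local algorithms, up to a constant and in the worst case.

This gives an answer to the question of \cite{BLUV13}. To reach a cut of value $O(\lambda)$, where $\lambda\ge C\CC^*\log n$, it is enough to make $O(\log n)$ inner solves of $O(\Delta/\lambda)$ iterations each. The answer does require a new outer loop, and we do not claim \eqref{main} for the algorithm of \cite{BLUV13} itself.

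Logarithmic approximation is classical. Leighton and Rao \cite{LR} obtained the factor $O(\log n)$, and Arora, Rao and Vazirani \cite{ARV} improved it to $O(\sqrt{\log n})$; see also \cite{Sherman}. The work closest to ours is the cut-matching game of Khandekar, Rao and Vazirani \cite{KRV}, from which we take the idea of turning a flow into a matching. Entropy was used as a potential for that game in \cite{KKOV}, and \cite{OSVV} reaches the factor $O(\log n)$ in $O(\log^2n)$ rounds of the game. Guarantees logarithmic in the size of the optimal set appear in \cite{ALLS}.

For a target conductance $\phi$, push-relabel versions of the game take time $m/\phi$ times several logarithms \cite{SW,ADK}; see \cite{Vaughn} for recent speedups. The distributed algorithm of \cite{CMPS}, which computes a full expander decomposition, takes $\widetilde O(\phi^{-4})$ rounds. Nonlocal flow solvers \cite{Peng} avoid the dependence on $\phi$, and so are asymptotically faster than our method when $\CC^*/\Delta$ is polynomially small. To our knowledge, no earlier algorithm combines a logarithmic guarantee with the rate $\Delta\log n/R$.

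Three ideas lead to \eqref{main}. First, the convergence estimate for the primal-dual method holds separately on every set with a small boundary, so a crude solve cannot overlook a small cluster. Second, labels copied along the dual flow form a voter model \cite{HL}, and one fair coin per round makes the size of every label class a martingale. Third, the \emph{square} of a crude primal iterate either has small energy or certifies a fixed relative decrease of the dual objective.

\section{The Proposed Algorithm}

Orient the edges arbitrarily. For $e=(i,j)$ put $(\nabla u)_e=u_i-u_j$. Functions on edges carry the inner product $\ip pq_w=\sum_ew_ep_eq_e$, and $\nabla^*$ is the adjoint of $\nabla$. Logarithms are natural, and $c,C$ denote positive absolute constants.

Fix $0<\lambda\le\Delta$ and an accuracy $0<\eta\le1/200$, and set
\[
\tau=\frac{\lambda}{2\Delta},\qquad N=\Big\lceil\frac{\Delta}{\eta\lambda}\Big\rceil .
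\]
We solve \eqref{rof} under the constraint $0\le u\le1$ by the method of Chambolle and Pock \cite{CP11}, which is also the solver used in \cite{BLUV13}. Given $b$, start from $u^0=0$ and some $p^0$ with $|p^0|\le1$, and iterate
\begin{equation}\label{cp}
u^{t+1}=\Pi_{[0,1]}\Big(\frac{u^t+\tau(b-\nabla^*p^t/\lambda)}{1+\tau}\Big),\qquad
p^{t+1}=\Pi_{[-1,1]}\big(p^t+\nabla(2u^{t+1}-u^t)\big).
\end{equation}
Here $\Pi$ clips each coordinate. We write $(\bar u,\bar p)=\Phi(b,p^0)$ for the averages of the iterates over $1\le t\le N$.

The dual variable $\bar p$ defines a flow. The edge $e$ carries $w_e|\bar p_e|/\lambda$ units, along its orientation if $\bar p_e>0$ and against it otherwise. Let $\varphi_{ij}\ge0$ be the flow from $i$ to $j$. The net outflow is $\beta=\nabla^*\bar p/\lambda$, and the throughput of vertex $i$ is
\begin{equation}\label{through}
q_i=\beta_i^++\sum_j\varphi_{ji}=\beta_i^-+\sum_j\varphi_{ij}.
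\end{equation}
Given signs $\sigma\in\{\pm1\}^V$, we turn this flow into a random matching $M(\sigma,\bar p)$ in three steps.
\begin{enumerate}
\item Each vertex $i$ with $\sigma_i=1$ emits one token with probability $e_i=\min(\beta_i^+,1)$.
\item A token at $i$ stops with probability $\beta_i^-/q_i$ and moves to $j$ with probability $\varphi_{ij}/q_i$. A token that makes $N$ moves is discarded.
\item Each vertex $j$ with $\sigma_j=-1$ at which tokens have stopped picks one of them at random and is matched to its origin. That token retraces its steps to inform the origin.
\end{enumerate}
All these choices are independent. With alias tables a move costs $O(1)$ operations, so the matching takes $O(N)$ sweeps.

Algorithm \ref{algo1} uses such matchings to merge label classes. Its parameter $s\in[1,n]$ bounds the size of the sets sought, and $s=n$ is always allowed. Each label travels together with its own list of random signs.

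\begin{algorithm}[h]
\caption{Label exchange by crude TV steps}\label{algo1}
\begin{algorithmic}
\STATE Put $K=\lceil\eta^{-2}\log 2s\rceil$ and draw $k^*$ uniformly from $\{0,\dots,K-1\}$.
\STATE Draw independent fair signs $\xi^k(a)$ for $a\in V$ and $0\le k<K$. Put $\ell^0(i)=i$.
\FOR{$k=0,1,\dots$}
\STATE $\sigma^k_i=\xi^k(\ell^k(i))$. If $k=k^*$, return $\ell=\ell^k$ and $\sigma=\sigma^k$.
\STATE $(\bar u,\bar p)=\Phi(\sigma^k,0)$ and $M^k=M(\sigma^k,\bar p)$.
\STATE Draw one fair sign $\zeta^k$, common to all vertices.
\STATE In each pair of $M^k$, the vertex of sign $\zeta^k$ copies its label onto its partner. This gives $\ell^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The final signs are the data for one more total variation problem. Algorithm \ref{algo2} solves it until an adaptive condition holds. That condition involves the dual objective
\begin{equation}\label{dual}
F(p)=\sum_i\rho\big(b_i-(\nabla^*p)_i/\lambda\big),\qquad \rho(r)=\max_{0\le x\le1}\big(rx-x^2/2\big).
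\end{equation}

\begin{algorithm}[h]
\caption{One trial at level $\lambda$}\label{algo2}
\begin{algorithmic}
\STATE Take $\eta=10^{-9}$ and obtain $\sigma$ from Algorithm \ref{algo1}.
\STATE $v=\sigma-\frac35\ones$, \ $b=\sigma-\frac45\ones$, \ $p=0$. If $\ip v\ones>0$, stop without output.
\FOR{at most $\lceil20\log4n\rceil$ passes}
\STATE $(\bar u,\bar p)=\Phi(b,p)$, and $g_i=\bar u_i^2$ for all $i$.
\IF{$\|g\|_{TV}<\lambda\ip vg-\lambda F(p)/20$}
\STATE Return the set $T=\{g>t\}$, $0\le t<1$, that maximizes $\ip v{\ones_T}-\Cut(T)/\lambda$.
\ENDIF
\STATE $p=\bar p$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{full algorithm} starts from an arbitrary cut. For $j=0,1,2,\dots$ it runs seven independent trials at level $\lambda_j=2^{-j}\Delta$, and it always keeps the best cut found. It is therefore monotonic and needs no estimate of $\CC^*$. We prove three properties of these algorithms.

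\medskip\noindent\underline{Quality for a Given Amount of Work}. Let $\CC^*_s$ be the least value of $\CC(S)$ over $1\le|S|\le\min(s,n/2)$, so that $\CC^*_n=\CC^*$.

\begin{theorem}\label{thm:main}
Let $1\le s\le n$.
\begin{enumerate}
\item[(a)] A trial at level $0<\lambda\le\Delta$ takes $O(\Delta\log n/\lambda)$ sweeps. Suppose that $1\le|S|\le\min(s,n/2)$ and $\CC(S)\le c\lambda/\log2s$. Then with probability at least $1/5$ the trial returns a set $T$ with
\[
\CC(T)\le2\lambda\qquad\text{and}\qquad\min(|T|,|T^c|)\ge|S|/8000 .
\]
\item[(b)] For every $R\ge1$, the cut $T$ held by the full algorithm after $R$ sweeps satisfies
\[
\Ex\,\CC(T)\le C\big(\CC^*_s\log2s+\Delta\log n/R\big).
\]
\end{enumerate}
\end{theorem}

\noindent\underline{Recovery of Clusters}. The labels are themselves a clustering, as in label propagation \cite{RAK}. Say that $S$ has \emph{inner expansion at least $\lambda$} if every $T\subset S$ is joined to $S\setminus T$ by edges of total weight at least $\lambda\min(|T|,|S\setminus T|)$.

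\begin{theorem}\label{thm:clusters}
For $0<\epsilon<1/2$ there are $\eta>0$ and $c_\epsilon>0$, depending only on $\epsilon$, with the following property. For $0<\lambda\le\Delta$ and $1\le s\le n$, Algorithm \ref{algo1} takes $O_\epsilon(\Delta\log(2s)/\lambda)$ sweeps. Let $S$ be any set with $1\le|S|\le s$, inner expansion at least $\lambda$, and $\Cut(S)\le c_\epsilon\lambda|S|/\log2s$. Then with probability at least $1-\epsilon$, some class $\{i:\ell(i)=a\}$ differs from $S$ in at most $\epsilon|S|$ vertices.
\end{theorem}

The number of sweeps depends neither on $n$ nor on the number of clusters, and nothing is assumed about the graph outside $S$. Flow methods that find a single well-connected cluster from a seed, under related assumptions, appear in \cite{OZ,CRD}.

\medskip\noindent\underline{Optimality of the Rate}. We compare with a generous class of algorithms, modeled on \cite{Linial}.

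\begin{definition}[Local Algorithms]\label{def:local}
Give the vertices independent, identically distributed random seeds, and give all of them a shared random string. An \textbf{$R$-local function} assigns to each vertex a real number that depends only on the shared string and on the isomorphism type of the rooted, weighted, seeded ball of radius $R$ around that vertex. An \textbf{$R$-local algorithm with $B$ bits of advice} consists of $2^B$ such functions. Its output is a nonempty proper level set of one of them, chosen in any way and with full knowledge of the graph and the seeds.
\end{definition}

The functions may depend on $n$ and $\Delta$, and may be arbitrarily hard to compute. Stopped after $R$ sweeps, the full algorithm is $O(R)$-local with $O(\log 2R)$ bits of advice. Indeed, the seeds serve as vertex names, and global sums serve only to select one of the candidates $g$ and a level set of it.

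\begin{theorem}\label{thm:lower}
Let $n$ be large and $\log n\le R\le n^{1/8}$. There is a connected graph with between $n/2$ and $n$ vertices, unit weights, $\Delta=3$ and $\CC^*\le4/n$ on which the following holds. Every $R$-local algorithm with at most $n^{1/3}$ bits of advice outputs, with probability at least $1-e^{-c\sqrt n}$, a set $T$ with $\CC(T)\ge c\log n/R$.
\end{theorem}

On this graph the right side of \eqref{main} is $O(\log n/R)$, so the two bounds match. We have chosen the constants to keep the proofs short, and we make no claim about practical performance.

\section{Notation and Properties of the Algorithm}

\subsection{Notation}

For $S\subset V$, a subscript $S$ means that a sum runs only over the vertices of $S$, or only over the edges with both ends in $S$. For $0\le u\le1$ and $|p|\le1$ define
\[
\LL_S(u,p)=\ip bu_S-\tfrac12\|u\|_S^2-\tfrac1\lambda\ip p{\nabla u}_{w,S},\qquad \LL=\LL_V .
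\]
The constrained ROF problem is equivalent to $\max_u\min_p\LL$, and $F(p)=\max_u\LL(u,p)$. The function $\rho$ in \eqref{dual} equals $0$ for $r\le0$, $r^2/2$ on $[0,1]$, and $r-\frac12$ for $r\ge1$. It is $1$-Lipschitz and satisfies $\rho(r)\ge\max(0,r-\frac12)$.

Whenever a set $S$ is fixed we write
\[
\kappa=\Cut(S)/\lambda .
\]
This bounds the total flow on the boundary edges of $S$. For signs $\sigma$ let $S_\pm=\{i\in S:\sigma_i=\pm1\}$. The \emph{defect} of $\sigma$ on $S$ is
\begin{equation}\label{defect}
D_S(\sigma)=\min_{u\in[0,1]^S}\Big\{\tfrac12\|u-\ones_{S_+}\|_S^2+\tfrac1\lambda\|u\|_{TV,S}\Big\}.
\end{equation}
It is small when a cheap cut inside $S$ nearly separates the two signs.

\subsection{Properties of the Approximate Total Variation Step}

For $S=V$ the next lemma is the ergodic estimate of \cite{CP11,CP16}. The same argument works on any set, because the rest of the graph acts on that set only through a bounded flow.

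\begin{lemma}[Localized Convergence]\label{lem:local}
Let $(\bar u,\bar p)=\Phi(b,p^0)$ and $S\subset V$. For all $0\le u\le1$ and $|p|\le1$,
\[
\LL_S(u,\bar p)-\LL_S(\bar u,p)\le\eta\Big(2\|u\|_S^2+\frac1\Delta\|p-p^0\|_{w,S}^2\Big)+\kappa .
\]
\end{lemma}

\begin{proof}
All inner products in this proof are restricted to $S$. Write $\delta u=u^{t+1}-u^t$ and $\delta p=p^{t+1}-p^t$.

The point $u^{t+1}$ maximizes $\LL(\cdot,p^t)-\|\cdot-u^t\|^2/(2\tau)$ over $[0,1]^V$, and this problem splits over the vertices. The partial derivatives of $\LL(\cdot,p^t)$ and $\LL_S(\cdot,p^t)$ at vertices of $S$ differ only by boundary terms, whose absolute values sum to at most $\kappa$. Since $|u_i-u_i^{t+1}|\le1$, the optimality conditions and concavity give
\[
\LL_S(u,p^t)-\LL_S(u^{t+1},p^t)\le\frac{2\Delta}\lambda\ip{\delta u}{u-u^{t+1}}+\kappa .
\]
Replacing $p^t$ by $p^{t+1}$ adds $-\frac1\lambda\ip{\delta p}{\nabla(u-u^{t+1})}_w$ to the left side. The projection defining $p^{t+1}$ splits over the edges, and it gives
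\[
\LL_S(u^{t+1},p^{t+1})-\LL_S(u^{t+1},p)=\frac1\lambda\ip{\nabla u^{t+1}}{p-p^{t+1}}_w\le\frac1\lambda\ip{\delta p-\nabla\delta u}{p-p^{t+1}}_w .
\]

For $z=(u,p)$ put $Q(z)=2\Delta\|u\|^2+\|p\|_w^2-2\ip p{\nabla u}_w$, and write $Q(\cdot,\cdot)$ for the associated symmetric bilinear form. As $\|\nabla u\|_w^2\le2\Delta\|u\|^2$, we have $0\le Q(z)\le2(2\Delta\|u\|^2+\|p\|_w^2)$. Adding the two estimates yields
\begin{align*}
\LL_S(u,p^{t+1})-\LL_S(u^{t+1},p)&\le\frac1\lambda Q(z^{t+1}-z^t,z-z^{t+1})+\kappa\\
&\le\frac{Q(z-z^t)-Q(z-z^{t+1})}{2\lambda}+\kappa .
\end{align*}
Now average over $0\le t<N$. The function $\LL_S$ is affine in $p$ and concave in $u$, and $1/(\lambda N)\le\eta/\Delta$.
\end{proof}

It follows that the matching is active on $S$ unless the defect is small.

\begin{lemma}[The Matching]\label{lem:match}
Fix $\sigma\in\{\pm1\}^V$ and $S\subset V$, and let $(\bar u,\bar p)=\Phi(\sigma,0)$. The expected number of pairs of $M(\sigma,\bar p)$ with exactly one end in $S$ is at most $\kappa$. If $A$ is the number of matched vertices in $S$, then
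\[
D_S(\sigma)\le3\,\Ex A+3\eta|S|+3\kappa .
\]
\end{lemma}

\begin{proof}
Let $X_i^t$ be the expected number of visits to $i$ by tokens that have made at most $t$ moves. Then $X_i^0\le\beta_i^+$ and $X_i^{t+1}\le\beta_i^++\sum_jX_j^t\varphi_{ji}/q_j$. Vertices with $q_j=0$ are never visited and are left out of the sum. By \eqref{through} and induction, $X^t_i\le q_i$. Hence the expected number of moves from $i$ to $j$ is at most $\varphi_{ij}$, which proves the first claim. Also, the expected number $\mu_j$ of tokens that stop at $j$ is at most $\beta_j^-$.

A token emitted in $S$ that does not stop in $S$ either crosses the boundary of $S$ or makes $N$ moves inside $S$. The total flow inside $S$ is at most $\Delta|S|/(2\lambda)\le N\eta|S|/2$. Therefore
\begin{equation}\label{lost}
\sum_{j\in S}\mu_j\ge\sum_{i\in S_+}e_i-\kappa-\tfrac12\eta|S| .
\end{equation}

Put $r=\sigma-\beta$. We claim that
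\[
\rho(r_i)\ge\tfrac12-e_i+\mu_i\quad(i\in S_+),\qquad\rho(r_j)\ge\mu_j-\tfrac32\min(\mu_j,1)\quad(j\in S_-).
\]
In the first inequality the right side is $-\frac12$ if $\beta_i\ge1$, and otherwise it is at most $\frac12-\beta_i=r_i-\frac12$. In the second the right side is nonpositive if $\mu_j\le1$, and otherwise $r_j=-1-\beta_j\ge\mu_j-1$. This proves the claim.

Tokens are independent, so $j\in S_-$ is matched with probability at least $1-e^{-\mu_j}\ge\frac12\min(\mu_j,1)$. Summing the claim over $S$ and using \eqref{lost} gives
\begin{equation}\label{rholow}
\sum_{i\in S}\rho(r_i)\ge\tfrac12|S_+|-\kappa-\tfrac12\eta|S|-3\,\Ex A .
\end{equation}

For an upper bound we use that $\rho$ is $1$-Lipschitz, and then Lemma \ref{lem:local} with $\|u\|_S^2\le|S|$ and $\|p\|_{w,S}^2\le\Delta|S|/2$:
\[
\sum_{i\in S}\rho(r_i)\le\max_u\LL_S(u,\bar p)+\kappa\le\min_p\LL_S(\bar u,p)+\tfrac52\eta|S|+2\kappa .
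\]
For $x\ge0$ we have $x-\frac12x^2=\frac12-\frac12(x-1)^2$ and $-x-\frac12x^2\le-\frac12x^2$. Hence $\min_p\LL_S(\bar u,p)\le\frac12|S_+|-D_S(\sigma)$. Comparison with \eqref{rholow} completes the proof.
\end{proof}

\subsection*{The Martingale Property}

The matchings cannot remain active on $S$ for long, since their activity consumes entropy.

\begin{lemma}[Decay of the Defect]\label{lem:voter}
Suppose that $1\le|S|\le s$ and
\begin{equation}\label{hyp}
\Cut(S)\le\frac{\eta^4\lambda|S|}{2\log2s}.
\end{equation}
Call a vertex $i$ \emph{misplaced} if exactly one of $i$ and its label lies in $S$. Let $Z$ be the number of misplaced vertices when Algorithm \ref{algo1} returns. Then
\[
\Ex Z\le\eta^2|S|\qquad\text{and}\qquad\Ex D_S(\sigma)\le11\eta|S| .
\]
\end{lemma}

\begin{proof}
For the analysis we run all $K$ rounds, independently of $k^*$. Since $K\le2\eta^{-2}\log2s$, hypothesis \eqref{hyp} gives $K\kappa\le\eta^2|S|$.

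Let $Z^k$ count the misplaced vertices under $\ell^k$, and condition on everything that precedes the coin $\zeta^k$. If a matched pair lies on one side of the cut $(S,S^c)$, each of its two labels is equally likely to replace the other. Its expected contribution to $Z^k$ is then unchanged. If the pair straddles the cut, exactly one of its vertices is misplaced afterwards, so its contribution rises by at most one. By Lemma \ref{lem:match}, $\Ex Z^k\le k\kappa\le\eta^2|S|$ for all $k\le K$.

Let $x_a^k$ be the number of vertices with label $a$, and let $y_a^k$ be the number of them matched by $M^k$. All these vertices have the same sign, so
\[
x_a^{k+1}=x_a^k+\zeta^k\xi^k(a)\,y_a^k .
\]
Thus $x_a^k$ is a martingale, whatever the matchings are. The inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ on $[0,1]$ gives
\[
\Ex\big[x_a^{k+1}\log x_a^{k+1}-x_a^k\log x_a^k\big]\ge\Ex\frac{(y_a^k)^2}{2x_a^k},
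\]
where $0\log0=0/0=0$. Put $Y^k=\sum_{a\in S}x_a^k$, so that $\Ex Y^k=|S|$. Since $x_a^0=1$, summation gives
\[
\sum_{k<K}\Ex\sum_{a\in S}\frac{(y_a^k)^2}{x_a^k}\le2\,\Ex\big[Y^K\log Y^K\big].
\]

We have $Y^K\le|S|+Z^K$ and $Y^K\le2^K|S|$. If $Y^K>2|S|$, then $Y^K\le2Z^K$ and $\log Y^K\le\log2s+K$. So in every case $Y^K\log Y^K\le Y^K\log2s+2KZ^K$, and the right side has expectation at most $3\eta^2K|S|$. By Cauchy--Schwarz,
\[
\sum_{k<K}\Ex\sum_{a\in S}y_a^k\le\big(K|S|\big)^{1/2}\big(6\eta^2K|S|\big)^{1/2}=\sqrt6\,\eta K|S| .
\]

A matched vertex of $S$ either has its label in $S$ or is misplaced. The expected number of matched vertices in $S$, averaged over $k$, is therefore at most $(\sqrt6\,\eta+\eta^2)|S|$. Apply Lemma \ref{lem:match} conditionally on each $\sigma^k$. Since $\kappa\le\eta^2|S|$, we obtain
\[
\Ex D_S(\sigma)\le(3\sqrt6+3+6\eta)\,\eta|S|\le11\eta|S| .\qedhere
\]
\end{proof}

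On a well-connected set, a small defect forces a single label to dominate.

\begin{proof}[Proof of Theorem \ref{thm:clusters}]
Take $\eta=(\epsilon^2/65)^2$ and $c_\epsilon=\eta^4/2$, so that \eqref{hyp} holds. There are at most $K$ rounds of $O(N)$ sweeps each, which gives the stated cost.

Let $u$ attain $D=D_S(\sigma)$, and let $t$ be a median of $u$ on $S$. Inner expansion and the coarea formula give $\sum_S|u_i-t|\le\|u\|_{TV,S}/\lambda\le D$. Hence
\[
\min(|S_+|,|S_-|)\le\sum_{i\in S}|\ones_{S_+}(i)-t|\le D+\sqrt{2D|S|}.
\]
By Lemma \ref{lem:voter} and Jensen's inequality, the right side has expectation at most $16\sqrt\eta\,|S|$.

Let $a$ be a most frequent label in $S$, and let $\gamma$ be the fraction of $S$ with a different label. At least $\gamma|S|^2$ ordered pairs in $S$ carry distinct labels. The final signs of the labels are independent of $\ell$, so $\Ex[\,|S_+||S_-|\mid\ell\,]\ge\gamma|S|^2/4$. Since $|S_+||S_-|\le|S|\min(|S_+|,|S_-|)$, we find $\Ex\gamma\le64\sqrt\eta$.

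Thus $\Ex(\gamma+Z/|S|)\le65\sqrt\eta=\epsilon^2$, and $\gamma+Z/|S|\le\epsilon$ with probability at least $1-\epsilon$. On this event $a\in S$, for otherwise more than half of $S$ would be misplaced. Every vertex outside $S$ with label $a$ is then misplaced. The class of $a$ therefore differs from $S$ in at most $\gamma|S|+Z\le\epsilon|S|$ vertices.
\end{proof}

\section{A stopping condition for the final TV problem which uses the square of the iterate}

We now analyze Algorithm \ref{algo2}, so $\eta=10^{-9}$, $v=\sigma-\frac35\ones$ and $b=v-\frac15\ones$. Put
\[
\Psi(g)=\ip vg-\|g\|_{TV}/\lambda .
\]
The stopping condition reads $\Psi(g)>F(p)/20$. It has the form of the median-free condition of \cite{BLUV13}, with two changes: it is applied to $\bar u^2$, and its margin is the dual objective. Extracting a cut from a fixed linear lower bound for the balance term is also the principle of \cite{AL}.

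We first show that a sparse cut keeps the dual objective away from zero.

\begin{lemma}[Good Data]\label{lem:good}
Suppose that $1\le|S|\le\min(s,n/2)$ and that \eqref{hyp} holds. With probability at least $1/5$,
\begin{equation}\label{good}
\ip v\ones\le0\qquad\text{and}\qquad F(p)\ge|S|/200\quad\text{for all }|p|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W=\{i:\ell(i)\in S\}$, which differs from $S$ in $Z$ vertices. Given $\ell$, the sums of $\sigma$ over $W$ and over $W^c$ are independent and symmetric. With probability at least $1/4$ the first is nonnegative and the second is nonpositive. By Lemma \ref{lem:voter} and Markov's inequality, the bounds
\[
D:=D_S(\sigma)\le10^{-6}|S|,\qquad Z\le|S|/10
\]
fail with total probability less than $1/20$. So all four conditions hold with probability at least $1/5$, and we assume them.

First, $\ip\sigma\ones\le|W|\le\frac{11}{10}|S|\le\frac35n$, so $\ip v\ones\le0$. Next, $\sum_S\sigma_i\ge-Z$, so $|S_+|\ge\frac9{20}|S|$.

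Let $u$ attain \eqref{defect}, extended by zero outside $S$, and put $\delta=\|u-\ones_{S_+}\|_1\le\sqrt{2D|S|}$. The vector $b$ takes the values $\frac15$ and $-\frac95$. Hence
\[
\ip bu\ge\tfrac15|S_+|-\tfrac95\delta,\qquad\|u\|_2^2\le|S_+|+\delta,\qquad\|u\|_{TV}/\lambda\le D+\kappa .
\]
Recall that $\kappa\le\eta^2|S|$. For every $|p|\le1$ we conclude that
\[
F(p)\ge\LL(u/5,p)\ge\frac{|S_+|}{50}-\frac{19}{50}\delta-\frac{D+\kappa}5\ge\frac{|S|}{200}.\qedhere
\]
\end{proof}

On the other hand, the dual objective decreases geometrically for as long as the stopping condition fails.

\begin{lemma}[Dual Energy Inequality]\label{lem:square}
Let $|p|\le1$, $(\bar u,\bar p)=\Phi(b,p)$ and $g=\bar u^2$. Then
\[
F(\bar p)\le\tfrac9{10}F(p)+\max(\Psi(g),0).
\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:local} with $S=V$ at a particular pair $(u',p')$. Let $u'$ maximize $\LL(\cdot,\bar p)$. The explicit form of $\rho$ shows that $\|u'\|_2^2\le2F(\bar p)$. For $e=(i,j)$ let
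\[
\theta_e=\tfrac12(\bar u_i+\bar u_j)\in[0,1],\qquad p'_e=(1-\theta_e)\,p_e+\theta_e\,\mathrm{sign}(\nabla\bar u)_e .
\]
Then $|p'|\le1$ and $\|p'-p\|_w^2\le\sum_ew_e(\bar u_i+\bar u_j)^2\le2\Delta\|\bar u\|_2^2$. The lemma gives
\begin{equation}\label{step}
(1-4\eta)F(\bar p)\le\LL(\bar u,p')+2\eta\|\bar u\|_2^2 .
\end{equation}

Since $\nabla g=2\theta\,\nabla\bar u$, we have
\[
\ip{p'}{\nabla\bar u}_w=\ip p{\nabla(\bar u-g/2)}_w+\tfrac12\|g\|_{TV}.
\]
Put $r=b-\nabla^*p/\lambda$, and note that $\ip bg=\ip vg-\frac15\|\bar u\|_2^2$. It follows that
\[
\LL(\bar u,p')=\ip r{\bar u-g/2}-\tfrac35\|\bar u\|_2^2+\tfrac12\Psi(g).
\]
With $\alpha=\frac65-4\eta$, inequality \eqref{step} becomes
\[
(1-4\eta)F(\bar p)\le\sum_i\Big[r_i\big(\bar u_i-\tfrac12\bar u_i^2\big)-\tfrac\alpha2\bar u_i^2\Big]+\tfrac12\Psi(g).
\]

We claim that the $i$th bracket is at most $\rho(r_i)/\alpha$. If $r_i\le0$, the bracket is nonpositive. If $r_i>0$, maximizing over $\bar u_i$ bounds it by $r_i^2/(2(r_i+\alpha))$. For $r_i\le1$ this is at most $\rho(r_i)/\alpha$. For $r_i>1$ it is at most $\rho(r_i)/2$, because $r_i^2\le(r_i+1)(r_i-\frac12)$ and $\alpha\ge1$. As $\alpha\le2$, the claim follows.

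Hence $(1-4\eta)F(\bar p)\le F(p)/\alpha+\frac12\Psi(g)$. It remains to note that $(1-4\eta)\alpha\ge\frac{10}9$ and $1-4\eta\ge\frac12$.
\end{proof}

\subsection*{Global Approximation Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) A trial makes $O(\log n)$ calls to $\Phi$ and builds $O(\log n)$ matchings. Each costs $O(N)=O(\Delta/\lambda)$ sweeps. Choosing the level set takes $O(m+n\log n)$ operations, which is within this budget.

Take $c=\eta^4/2$, so that Lemma \ref{lem:good} applies, and assume \eqref{good}. Initially $F(0)\le n\rho(\frac15)=n/50$. By Lemma \ref{lem:square}, each pass that fails the stopping condition multiplies $F$ by at most $19/20$. After $\lceil20\log4n\rceil$ failures we would have $F<1/200$, contrary to \eqref{good}. So some pass stops, and there
\[
\Psi(g)>F(p)/20\ge|S|/4000 .
\]

Since $0\le g\le1$, the coarea formula gives $\Psi(g)=\int_0^1\Psi(\ones_{\{g>t\}})\,dt$. The returned set therefore satisfies $\Psi(\ones_T)>|S|/4000$. From $|v_i|\le2$ and $\ip v\ones\le0$ we get $\ip v{\ones_T}\le2\min(|T|,|T^c|)$. Thus
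\[
2\min(|T|,|T^c|)>\frac{\Cut(T)}\lambda+\frac{|S|}{4000},
\]
which contains both conclusions.

(b) By part (a), the levels $\lambda_0,\dots,\lambda_j$ together cost at most $C_1\Delta\log n/\lambda_j$ sweeps, for an absolute constant $C_1$. Put
\[
\lambda^*=\max\big(c^{-1}\CC^*_s\log2s,\ C_1\Delta\log n/R\big).
\]
Every cut has value at most $\Delta$, so we may assume $\lambda^*\le\Delta$. Let $J$ be the last index with $\lambda_J\ge\lambda^*$.

Every level $j\le J$ is completed within $R$ sweeps. Independently of the other levels, it finds a cut of value at most $2\lambda_j$ with probability at least $1-(4/5)^7\ge3/4$. Hence $\CC(T)>2^i\lambda_J$ has probability at most $4^{-i}$ for $1\le i\le J$, and probability zero for larger $i$. We conclude that
\[
\Ex\,\CC(T)\le2\lambda_J+\sum_{i\ge1}2^{i+1}\lambda_J4^{-i}=4\lambda_J\le8\lambda^* .\qedhere
\]
\end{proof}

\section{A Lower Bound for Local Algorithms}

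The hard instance consists of two identical clusters that no local function can tell apart.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
There is a constant $h_0>0$ such that, for every large even order, some cubic graph $H$ of that order has balanced cut value at least $h_0$ \cite{Bollobas}. Put $L=\lceil8R/\log n\rceil$, so that $8\le L\le16R/\log n$. Let $H_L$ be obtained by replacing each edge of $H$ with a path of $L$ edges.

Take two copies of $H_L$, with vertex sets $V_1$ and $V_2$, and join one vertex of degree two to its twin. Choose the order of $H$ so that the total number of vertices lies between $n/2$ and $n$. Then $\Delta=3$ and $\CC^*\le\CC(V_1)\le4/n$.

We first check that $H_L$ has balanced cut value at least $c_0/L$ for an absolute constant $c_0>0$. Let $U$ be a set of its vertices, and let $U_0$ be the set of vertices of $H$ in $U$. Passing to the complement if necessary, assume that $U_0$ contains at most half of $H$. Then $\Cut(U)\ge h_0|U_0|$, the cut being taken in $H_L$. Every vertex of $U$ lies on a path that either ends in $U_0$ or contains a cut edge. So, as required,
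\[
|U|\le(L+1)\big(3|U_0|+\Cut(U)\big)\le2L(3/h_0+1)\,\Cut(U).
\]

A ball of radius $R$ contains at most $CL2^{R/L}\le Cn^{1/4}$ vertices. Fix the shared string and one $R$-local function $f$. For a half-line $I\subset\R$, let $\nu_j(I)$ be the fraction of vertices $i\in V_j$ with $f_i\in I$. Exchanging the two copies is an automorphism, so $\Ex\nu_1=\Ex\nu_2=:\nu$. Changing one seed changes $\nu_j(I)$ by at most $Cn^{-3/4}$. The bounded differences inequality \cite{McD} then gives
\[
\mathbb P\big(|\nu_j(I)-\nu(I)|>\tfrac1{100}\big)\le2e^{-c\sqrt n}.
\]

Apply this to the open and closed upper half-lines that start at the $99$ percentiles of $\nu$. Every upper half-line lies between two of these sets, allowing also $\emptyset$ and $\R$, whose $\nu$-measures differ by at most $1/100$. Take a union bound over these half-lines and over the at most $2^{n^{1/3}}$ functions. With probability at least $1-e^{-c\sqrt n}$, for a smaller $c$, every level set $T$ of every function occupies fractions of $V_1$ and $V_2$ that differ by at most $1/25$.

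On this event, replace $T$ by its complement if necessary so that $|T|\le|T^c|$. Both fractions are then at most $0.52$, and so $\min(|T\cap V_j|,|V_j\setminus T|)\ge|T\cap V_j|/2$ for $j=1,2$. Counting the cut edges inside each copy gives $\Cut(T)\ge c_0|T|/(2L)$. Hence $\CC(T)\ge c_0\log n/(32R)$.
\end{proof}

\begin{remark}
The same graph shows that the number of sweeps in Theorem \ref{thm:clusters} has the right order. For large $n$, the set $V_1$ satisfies the hypotheses of that theorem with $s=|V|$, $\lambda=c_0/L$ and $\epsilon=1/10$, and $R\ge c\log n/\lambda$. Choose $i,j\in V_1$ independently and uniformly, and let $j'$ be the twin of $j$.

With probability $1-o(1)$, both $j$ and $j'$ are at distance more than $2R$ from $i$. For an $R$-local labeling without advice, the events $\ell(i)=\ell(j)$ and $\ell(i)=\ell(j')$ therefore have the same probability up to $o(1)$. The conclusion of the theorem would make the first probability at least $0.9^3$ and the second at most $1-0.9^3$, which is impossible.
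\end{remark}

\end{document}
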